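\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\<{\langle}\def\>{\rangle}
\def\sT{{\sf T}}\def\normal{{\sf N}}
\def\cA{\mathcal A}\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\cG{\mathcal G}\def\cN{\mathcal N}\def\cE{\mathcal E}
\def\ba{{\boldsymbol a}}\def\by{{\boldsymbol y}}\def\bh{{\boldsymbol h}}
\def\He{\mathrm{He}}\def\h{\mathrm h}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Neural Networks Learn Multi-Index Models\\ Along an Exact Sample--Step Frontier}
\author{Claude}
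\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about feature learning is how many gradient steps it takes. We answer it for Gaussian multi-index models in $\R^d$. For every such model and every fixed number $T$ of steps, the optimal sample complexity of networks with $d^{o(1)}$ first-layer neurons is $d^{1+\gamma_T+o(1)}$, where $\gamma_T$ is given by an explicit recursion on Hermite tensors. The lower bound is unconditional. It holds for every depth, loss and optimizer, with data reuse and exact gradients. It follows from a non-asymptotic speed limit: training cannot outrun Bayes state evolution started near the overlap of a random guess. In particular, the rate $d^{1+1/T}$ of Zhang, Wang, Fu and Lee is optimal at generative leap two, and narrow networks need $\Omega(\log d)$ steps to learn even targets from $O(d)$ samples. We then show that one wide linear layer breaks this limit exponentially. Gradient descent on a three-layer network of width $d$ learns generic targets from $O(d)$ samples in $O(\log\log d)$ steps in total. This order is optimal among polynomial networks of bounded degree and arbitrary width.
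\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Neural networks owe much of their success to feature learning: training moves the first layer toward the few input directions that matter. The standard testbed for this phenomenon is the Gaussian multi-index model, where the label depends on $x\in\R^d$ through a projection $Ux$ of constant dimension. A great deal is known about the number of samples these models require. Far less is known about the number of sequential gradient steps, the part of training that cannot be parallelized.

The two resources are linked. One step on the first layer suffices with about $d^2$ samples \cite{DLS22}. Zhang, Wang, Fu and Lee \cite{ZWFL25} proved that, for generic targets without staircase structure, $T$ steps on a narrow two-layer network suffice with about $d^{1+1/T}$ samples. They took this as a sign that optimal learning needs a diverging number of steps. Their theorem, however, is an upper bound for one algorithm. It leaves room for a better loss, architecture or optimizer, and it does not cover staircases or harder targets. The optimality theory of first-order methods \cite{CMW20,MW24,TDD25} does not close the gap, because it requires both $T=O(1)$ and $n=O(d)$. This leads to the following question.
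\begin{center}
\emph{With a budget of $T$ gradient steps, \textbf{exactly how many samples} does a neural network need to learn a multi-index model, and what can change this trade-off?}
\end{center}

\subsection{Main contributions}

Our main result, Theorem~\ref{thm:law}, determines the sample exponent for all models and all fixed $T$ when the first layer has $d^{o(1)}$ neurons. We introduce the \emph{step exponent} $\gamma_T$ and prove that $n=d^{1+\gamma_T+o(1)}$ is necessary and sufficient. For the targets of \cite{ZWFL25} with generative leap two, $\gamma_T=1/T$, so their two-layer network is optimal at every fixed budget. The step exponent is finer than the generative leap: the staircase $y=z_1\sign(z_2z_3)$ also has leap two, but $\gamma_T=2/T$.

The lower bound comes from Theorem~\ref{thm:speed}, which bounds the overlap of any training algorithm by Bayes state evolution. For width $m$, the additive error is only of order $mT^2\log^2d/d$. The bound therefore sees the entire escape from random initialization. It needs no regularity of the model, and it allows $n\gg d$ and growing $T$.

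Depth cannot beat this limit while the first layer is narrow. Theorem~\ref{thm:deep} shows that depth and width together can. After one trainable $d\times d$ linear layer is inserted, plain gradient descent reduces the exponent from $1/T$ to $O(3^{-T/2})$. It learns from $O(d)$ samples in $O(\log\log d)$ steps, whereas \cite{ZWFL25} use $d\,e^{O(\sqrt{\log d})}$ samples and order $\sqrt{\log d}$ first-layer steps. Theorem~\ref{thm:poly} gives a matching $\Omega(\log\log d)$ bound for polynomial networks.

\subsection{Related works}

\paragraph{Learning multi-index models.}
The generative leap $k^*$ of \cite{DLB25} governs the sample complexity of low-degree algorithms with no limit on rounds. Algorithm~\ref{alg:narrow} borrows from \cite{CM20,DLB25,DIKZ25} the idea of growing a subspace through conditional moments. For $n\asymp d$ and a fixed number of iterations, Bayes approximate message passing (AMP) is optimal among first-order methods \cite{CMW20,MW24}. Its state evolution and threshold for multi-index models are due to \cite{AMB18,TDD25}. For phase retrieval, $O(d)$ samples and $O(\log d)$ steps suffice for randomly initialized AMP \cite{CSX26}. A similar result holds for gradient descent with a truncated quadratic activation \cite{KJW26}.

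\paragraph{Feature learning in neural networks.}
For two-layer networks with squared loss, \cite{DKL24} finds the sample size needed for one large step. It also describes the directions learned in several steps on fresh batches of size $O(d)$, by a subspace recursion that is a precursor of ours. Two steps at linear width are studied in \cite{MH26}, and the trade-off between batch size and time for one-pass SGD in \cite{ADK24}. For $n\asymp d$, \cite{MW26} shows that gradient descent misses the hard directions during $O(1)$ steps. The decoupling of deep linear dynamics into modes goes back to \cite{SMG14}, and the idea that linear layers accelerate training to \cite{ACH18}.

\paragraph{Lower bounds for adaptive algorithms.}
The closest earlier lower bounds concern spiked Gaussian matrices, where logarithmically many matrix--vector products \cite{SER18} or rounds of linear measurements \cite{KW23} are needed. Those bounds hold up to constant factors and treat a linear signal. For multi-index models, \cite{BS26} bounds the progress of online SGD in terms of the information exponent, under conditions on the gradients and the step size. Theorem~\ref{thm:poly} follows the low-degree approach to estimation of \cite{SW22}.

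\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of matrices, and $\|\cdot\|_F$ for the Frobenius norm. The Loewner order is $\preceq$, and $\|u\|_S^2=u^\sT Su$. We denote by $\He_k$ the unnormalized Hermite tensor, so that $\He_2(z)=zz^\sT-I$, and by $\h_\beta$ the orthonormal Hermite polynomial with multi-index $\beta$. For a symmetric tensor $A$ of order $j+1$, the vector $A[v_1,\dots,v_j]$ is its contraction with $v_1,\dots,v_j$. Constants $C,c$ do not depend on $d,n$ and may change between lines.

\section{Problem setup}

We observe $n$ independent copies of $(x,y)$, collected in $X\in\R^{n\times d}$ and $\by\in\R^n$. Here $x\sim\normal(0,I_d)$, and $y$ depends on $x$ only through $z=Ux$, where $U\in\R^{r\times d}$ has orthonormal rows. The law of $(z,y)$ is called the \emph{model}. It is fixed as $d\to\infty$ and may be noisy or noiseless. Upper bounds hold for every $U$. Lower bounds hold for uniformly random $U$, and hence in the worst case.

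We put $\alpha=n/d$ and assume $d/D\le n\le d^D$ for an arbitrarily large constant $D$. When discussing test error we assume $\E y^4<\infty$, and we write $g(z)=\E[y\mid z]$ and $\cE(f)=\E_x(f(x)-g(Ux))^2$.

\begin{assumption}\label{as:min}
The conditional law of $y$ given $z$ is not determined by the projection of $z$ on a proper subspace of $\R^r$.
\end{assumption}

\begin{definition}\label{def:alg}
A \emph{training algorithm of width $m$ with $T$ steps} knows the model, the labels $\by$ and a random seed. For $t=0,\dots,T$, it chooses $W_t\in\R^{m\times d}$ and receives $XW_t^\sT$ (the forward pass). If $t<T$, it then chooses $B_t\in\R^{n\times m}$ and receives $B_t^\sT X$ (the backward pass). Each choice is an arbitrary measurable function of what the algorithm has seen.
\end{definition}

Progress is measured by the overlap $Q(W)=UP_WU^\sT$, where $P_W$ projects on the row space of $W$. The next two assumptions are used only in Theorem~\ref{thm:deep}.

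\begin{assumption}\label{as:act}
The activation $\sigma\in C^3(\R)$ has polynomial growth, $\sigma(0)=\sigma'(0)=0$ and $\sigma''(0)=1$. The function $g$ lies in the $L^2$-closed span of the functions $\sigma(\<\theta,z\>+b)$.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss $\ell(t,y)$ has bounded $\partial_t^2\ell$. The variable $\partial_t\ell(0,y)$ is bounded and centered, and the eigenvalues of $\Sigma_\ell=\E[\partial_t\ell(0,y)zz^\sT]$ lie in $[1/\kappa,1]$.
\end{assumption}

\subsection{Discussion of assumptions}

Assumption~\ref{as:min} only says that $r$ is minimal, and it is in force throughout. Definition~\ref{def:alg} covers every network whose first layer is a linear map with $m$ outputs, since the gradient for that layer has the form $B^\sT X$. The upper layers, the loss, the batches and the optimizer are arbitrary, and training the upper layers costs no steps. The case of interest is $mT\ll d$, because $d$ products reveal $X$.

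Assumptions~\ref{as:act} and~\ref{as:loss} follow the generic setting of \cite{ZWFL25} with a Lipschitz loss. The approximation condition holds for every non-polynomial $\sigma$, and for polynomial $\sigma,g$ with $\deg\sigma\ge\deg g$. Indeed, mollifying in $b$ and differentiating at $\theta=0$ produces all the required monomials.

\subsection{Training algorithms}

The first algorithm grows a narrow gated network and fits thresholded labels. Fix an enumeration $\vartheta_1,\vartheta_2,\dots$ of the rationals.

\begin{algorithm}[H]
\caption{Gradient descent on a growing narrow network}\label{alg:narrow}
\begin{algorithmic}[1]
\REQUIRE Number of steps $T$ and an integer $K$.
\STATE Draw a standard Gaussian $W_0\in\R^{r\times d}$. Split the data into $T$ batches of size $\lfloor n/T\rfloor$.
\FOR{$t=0,\dots,T-1$}
\STATE Add a neuron $w_{l,\beta}=0$ for each $l\le K$ and each monomial $(W_tx)^\beta$ of degree at most $K$. Use the outputs $f_l(x)=\sum_\beta(W_tx)^\beta\<w_{l,\beta},x\>$.
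\STATE Take one gradient step of size one on the average of $\frac12\sum_l(f_l(x)-\mathbf 1\{y\le\vartheta_l\})^2$ over batch $t$. Let $W_{t+1}$ consist of all neurons.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second algorithm trains $f(x)=\<a,\sigma(VWx+b)\>$ with $V,W\in\R^{d\times d}$. This network represents the same functions as a two-layer network. Let $\widehat L$ be the empirical $\ell$-loss on the first half of the data. We use two kinds of step, with learning rates set by a deterministic scale $s$:
\begin{align*}
\textsc{Balance}:&\quad (V,W)\leftarrow(V,W)-\tfrac1{6s^2}\nabla_{V,W}\widehat L, && s\leftarrow2s/3;\\
\textsc{Denoise}(s'):&\quad (V,W)\leftarrow-\tfrac{s'}{2s^3}\nabla_{V,W}\widehat L, && s\leftarrow s'.
\end{align*}
The first has no weight decay. In the second, the weight decay is the inverse of the learning rate, as in \cite{DLS22,ZWFL25}.

\begin{algorithm}[H]
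\caption{Gradient descent on a wide three-layer network}\label{alg:deep}
\begin{algorithmic}[1]
\REQUIRE Integers $J,T_2$ and a learning rate $\eta_2$.
\STATE Set $s=d^{-2}$, $W=sO_1$, $V=sO_2$, $a=(1,\dots,1)$ and $b=0$, where $O_1,O_2$ are independent Haar orthogonal matrices.
\STATE Run \textsc{Balance} $J_0=\lceil\log_2(12\kappa)\rceil$ times.
\STATE Repeat $J$ times: \textsc{Denoise}$(s)$, then \textsc{Balance}. Finish with \textsc{Denoise}$(d^{1/4})$.
\STATE Draw $b\sim\normal(0,I_d)$ and set $a=0$. Train $a$ for $T_2$ gradient steps of size $\eta_2$ on the squared loss over the second half of the data.
\end{algorithmic}
\end{algorithm}

\section{Main results}

Let $\cA_k=\{\E[\tau(y)\He_k(z)]:\tau\text{ bounded and measurable}\}$, a linear space of symmetric tensors. In the next definition, $\cV_t(c)$ should be read as the directions whose overlap can reach $d^{-c}$ after $t$ steps with $d^{1+\gamma}$ samples.

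\begin{definition}[Step exponent]\label{def:exp}
Fix $\gamma\ge0$. Let $\cV_0(c)=\{0\}$ for $0\le c<1$ and $\cV_0(c)=\R^r$ for $c\ge1$. For $c\ge0$, define
\[
\cV_{t+1}(c)=\cV_t(c)+\spn\Big\{A[v_1,\dots,v_j]:\ j\ge0,\ A\in\cA_{j+1},\ v_l\in\cV_t(c_l),\ \sum_{l=1}^jc_l\le c+\gamma\Big\}.
\]
The step exponent is $\gamma_T=\inf\{\gamma\ge0:\cV_T(0)=\R^r\}$.
\end{definition}

\begin{theorem}[Sample--step frontier]\label{thm:law}
Fix any model, any $T\ge1$ and any $\gamma\ge0$, and let $n=\lfloor d^{1+\gamma}\rfloor$.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_T$ and $K$ is a large enough constant, then Algorithm~\ref{alg:narrow}, which has constant width, satisfies $Q(W_T)\to I_r$ in probability.
\item[(b)] If $\gamma<\gamma_T$, there are $c>0$ and a unit vector $u\in\R^r$ such that every training algorithm of width $d^{o(1)}$ with $T$ steps has $u^\sT Q(W_T)u\le d^{-c}$ with probability $1-o(1)$.
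\end{enumerate}
\end{theorem}

Section~\ref{sec:discussion} translates both parts into test error. To compare $\gamma_T$ with known exponents, let $k(\cV)$ be the least $k\ge1$ with $\E[\He_k(z_{\cV^\perp})\mid y,z_\cV]\not\equiv0$. The generative leap $k^*$ is the maximum of $k(\cV)$ over proper subspaces $\cV$ \cite{DLB25}.

\begin{corollary}\label{cor:leap}
Put $\gamma_T^{(1)}=0$ and $\gamma_T^{(k)}=\big(\sum_{t=1}^T(k-1)^{-t}\big)^{-1}$ for $k\ge2$. Then $\gamma_T\ge\gamma_T^{(k^*)}$, and $\gamma_T\le\gamma^{(k^*)}_{\lfloor T/r\rfloor}$ for $T\ge r$. If $k^*\ge2$ and $\cA_2$ contains a nonsingular matrix, then $\gamma_T=1/T$.
\end{corollary}

So a narrow network can attain sample exponent one in a bounded number of steps exactly when $k^*=1$.

We next state the bound behind part (b). For $S\succeq0$ and an independent $\xi\sim\normal(0,I_r)$, define
\begin{equation}\label{eq:F}
F(S)=\E[\widehat Y\widehat Y^\sT],\qquad \widehat Y=\E\big[z-S^{1/2}\xi\ \big|\ y,\ S^{1/2}z+\xi\big].
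\end{equation}
The Bayes state evolution of \cite{AMB18,TDD25} is the iteration $S\mapsto\alpha F(S)$, with overlap $S(I+S)^{-1}$.

\begin{theorem}[Speed limit]\label{thm:speed}
There is $C_0=C_0(r,D)$ such that the following holds for every model and all $d\ge3$. Let $m,T\ge1$ and $\delta\in(0,1]$ satisfy $\varepsilon:=C_0mT^2\log^2d/(\delta d)\le\delta$. Define
\[
\bar S_0=\varepsilon I,\qquad \bar S_{t+1}=(1+\delta)\,\alpha F(\bar S_t)+\varepsilon I.
\]
For every training algorithm of width $m$ with $T$ steps, with probability at least $1-d^{-D}$,
\[
Q(W_t)\preceq\bar S_t(I+\bar S_t)^{-1}\qquad\text{for all }t\le T.
\]
\end{theorem}

Let $G(y)=\E[zz^\sT-I\mid y]$. The weak recovery threshold of \cite{TDD25} is defined by $\alpha_c^{-1}=\sup\{\|\E[G(y)SG(y)]\|_F:S\succeq0,\ \|S\|_F=1\}$.

\begin{corollary}\label{cor:log}
Suppose $\E[z\mid y]=0$, as holds for every even target, and $\liminf\alpha>\alpha_c$. Fix $c>0$. If $m\le d^{1-c}$ and
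\[
T\le(1-c)\,\frac{\log(d/m)}{\log(\alpha/\alpha_c)},
\]
then every training algorithm of width $m$ with $T$ steps has $Q(W_T)\to0$ in probability.
\end{corollary}

In phase retrieval $\alpha/\alpha_c=2\alpha$, which is the growth rate of the squared overlap found for randomly initialized AMP in \cite{CSX26}. At width $d$, the answer changes even for plain gradient descent.

\begin{theorem}[A wide linear layer]\label{thm:deep}
Under Assumptions~\ref{as:act} and~\ref{as:loss}, for every $\delta>0$ there are constants $C,T_2$ and a learning rate $\eta_2$ such that the following holds. If $0\le J\le\lceil\log_3\log d\rceil$ and $n\ge Cd^{1+3^{-J}}$, then Algorithm~\ref{alg:deep} takes at most $2J+C$ steps in total and returns $f$ with $\cE(f)\le\delta$, with probability $1-O(1/d)$. In particular, $O(d)$ samples and $O(\log\log d)$ steps suffice.
\end{theorem}

We say that training is \emph{polynomial of degree $q$} if three conditions hold. The network has total degree at most $q$ in its parameters and input. Each loss used has degree at most $q$ in the prediction, with arbitrary dependence on $y$. Each iterate is an affine function of earlier iterates and batch gradients, with coefficients and batches independent of $(U,X,\by)$. The number of parameters is unrestricted.

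\begin{theorem}[Optimality at any width]\label{thm:poly}
Suppose $\E[z\mid y]=0$ and $\Var(g)>0$. For every $c>0$ there is $c'>0$ such that the following holds. If $q^{2T+1}\log(\alpha\log d)\le c'\log d$, then $T$ steps of polynomial training of degree $q$ give $\cE(f)\ge(1-o(1))\Var(g)$ with probability at least $d^{-c}$.
\end{theorem}

For bounded $q$, success with probability $1-O(1/d)$ thus needs $T=\Omega(\log\log d)$ when $n=O(d)$. For fixed $T$, it needs $n\ge d^{1+e^{-O(T)}}$. Algorithm~\ref{alg:deep} belongs to this class when $\sigma$ is a polynomial and $\ell(t,y)=\frac12(t+\tau(y))^2$. Both orders are therefore attained for even polynomial targets that satisfy Assumption~\ref{as:loss}.

\section{Outline of the proof}

\subsection{Gradient steps act as a Gaussian channel}

Orthonormalize all the vectors of $\R^d$ that the algorithm has handled, and call them $v_1,v_2,\dots$. If their overlaps $Uv_s$ were fixed in advance, each product $Xv_s$ would reveal no more than $XU^\sT a_s+\xi_s$, with a known $a_s\in\R^r$ and fresh noise $\xi_s$. The algorithm would then see each $z_i$ through a Gaussian channel with signal-to-noise matrix $S=\sum_sa_sa_s^\sT$. Its best backward query would be a posterior mean, which raises $S$ to $\alpha F(S)$.

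In reality the overlaps depend on the hidden variables $z_i$. We cannot simply condition on them: in a noiseless model, one exact overlap may determine every $z_i$. Instead we compute the density of the transcript. Up to an explicit Jacobian, it equals the density of a process with \emph{frozen} overlaps, evaluated at the true overlaps. That density is smooth in the overlaps, however irregular the model is. A union bound over a net then transfers large-deviation estimates from the frozen process to the real one.

\subsection{From state evolution to exponents}

For small $S$, the map $F$ is bounded by a series with one term for each Hermite coefficient. Contracting a tensor with directions of overlaps $d^{-c_1},\dots,d^{-c_j}$ gives a signal of strength $d^{-\sum c_l}$, and averaging over the data multiplies it by $\alpha=d^\gamma$. Exponents add and the smallest total wins, which is Definition~\ref{def:exp}. Algorithm~\ref{alg:narrow} estimates all these contractions at once, so it does not need to know which ones matter.

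\subsection{A linear layer performs repeated cubing}

Near zero, the two-layer dynamics of \cite{ZWFL25} multiply the weights by $\widehat\Sigma=\frac1n\sum_i\partial_t\ell(0,y_i)x_ix_i^\sT$ once per step. With two trained factors, the gradient of each contains the other twice. Each eigendirection of $\widehat\Sigma$ then carries a scalar $\psi$, which evolves by
\begin{equation}\label{eq:maps}
\textsc{Denoise}:\ \psi\mapsto\psi^3,\qquad\textsc{Balance}:\ \psi\mapsto\psi(3-\psi)^2/4.
\end{equation}
The second map is the classical Newton--Schulz iteration \cite{Hig08}. Alternating the two sends the noise to $0$ doubly exponentially and holds every signal direction near $1$. This removes the conflict between denoising and feature collapse that forces early stopping in \cite{ZWFL25}.

\subsection{Comparison with the existing approaches}

The reductions to AMP in \cite{CMW20,MW24} control overlaps up to an additive $o(1)$. They cannot distinguish an overlap of $d^{-0.9}$ from one of $d^{-0.1}$, and the number of steps is decided on these scales. We use Gaussian conditioning \cite{BM11} and orthogonalization \cite{MW24}, as that literature does. The new ingredient is the comparison with frozen overlaps, which handles arbitrary queries at nearly the scale $m/d$.

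\section{Further discussions}\label{sec:discussion}

\paragraph{Computing the exponent.}
In the following examples, $\cV_t(c)$ is spanned by the coordinates $i$ with $e_i\le c$, and each $e_i$ starts at $1$.
\begin{center}
\begin{tabular}{lll}
Model & One step & $\gamma_T$\\\hline
$y=z_1^2+\frac12z_2^2$ & $e_i\leftarrow(e_i-\gamma)_+$ & $1/T$\\
$y=z_1\sign(z_2z_3)$ & $e_1\leftarrow(e_1-\gamma)_+$,\ \ $e_{2},e_3\leftarrow\min\{e_2,(e_1+e_2-\gamma)_+\}$ & $2/T$\\
$y=\sign(z_1z_2z_3)$ & $e_i\leftarrow\min\{e_i,(2e_i-\gamma)_+\}$ & $2^T/(2^T-1)$
\end{tabular}
\end{center}
In the second row, the Hermite coefficients of $\tau(y)$ are supported on indices of type (even, $0$, $0$) and (odd, odd, odd), and both $(2,0,0)$ and $(1,1,1)$ occur. The simultaneous update lowers $e_1+e_2$ by $\gamma$ until it reaches zero.

\paragraph{From subspaces to test error.}
In Theorem~\ref{thm:law}(a), regression on fresh samples over polynomials of large constant degree in $W_Tx$ makes $\cE$ arbitrarily small. In part (b), let $e$ be the normalized component of $U^\sT u$ orthogonal to the rows of $W_T$, and obtain $x'$ by resampling $x$ along $e$. Every function $f$ of $W_Tx$ satisfies $f(x)=f(x')$, so $4\cE(f)\ge\E(g(Ux)-g(Ux'))^2$. Since $Ue\to u$, the right side tends to $2\E\Var(g(z)\mid z_{u^\perp})$. This is positive unless $g$ is constant along $u$, which Assumption~\ref{as:min} excludes in noiseless models.

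\paragraph{Limitations.}
For general models, the optimal exponent is attained by a gated network; we do not know whether a standard two-layer network always attains it. Theorem~\ref{thm:deep} does not cover staircases. It also saves steps at the price of arithmetic, since each step costs $O(nd^2)$ operations.

\section{Conclusions}

For narrow networks, the trade-off between samples and gradient steps is determined by the model, through the step exponent. No choice of depth, loss or optimizer improves it. One wide linear layer changes the trade-off exponentially without changing the class of functions represented. Two natural problems remain: the exact exponent of every model at width $d^\mu$ with $0<\mu<1$, and the number of steps needed by wide two-layer networks with interacting neurons.

\clearpage
\appendix

\section{Proof of Theorem \ref{thm:speed}: The speed limit}

In this appendix, $C$ depends only on $r$ and $D$. Put $N=(2T+1)m$, $p_t=(2t+1)m$ and $Z=XU^\sT$. Taking $C_0$ large makes $d$ large and $NT\log^2d/d$ small. Standard facts (F1)--(F4) are listed in Appendix~\ref{app:background}.

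We first record two properties of $F$. In \eqref{eq:F} we may use any factorization $S=AA^\sT$, with observation $o=A^\sT z+\xi$ and target $Y=z-A\xi$. Indeed, $Y=(I+S)z-Ao$, and $Ao\sim\normal(Sz,S)$ is sufficient for $z$. Appending columns to $A$ adds observations and leaves $\E[Y\mid y,o]$ unchanged. By Jensen's inequality,
\begin{equation}\label{eq:mono}
F(S)\preceq F(S')\quad\text{if }S\preceq S',\qquad\text{and}\qquad F(S)\preceq I+S.
\end{equation}

\subsection{An exact description of training}

We split the algorithm into $N$ moves. Move $s$ produces a unit vector $v_s\in\R^d$ orthogonal to $v_1,\dots,v_{s-1}$ and reveals $h_s=Xv_s$.
\begin{itemize}
\item In a \emph{free move}, the algorithm chooses $v_s$. We set $q_s=0$.
\item In a \emph{gradient move}, it chooses a unit vector $q_s\in\R^n$ orthogonal to the earlier $q_j$. It is shown $v_s$, the normalized component of $X^\sT q_s$ orthogonal to $v_1,\dots,v_{s-1}$.
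\end{itemize}
We have $X^\sT q_s=\sum_{j\le s}\<q_s,h_j\>v_j$. So, by Gram--Schmidt, $m$ free moves simulate a forward pass and $m$ gradient moves simulate a backward pass. Linearly dependent queries are replaced by arbitrary new ones. The rows of $W_t$ lie in the span of $(v_s)_{s\le p_t}$. Moreover, \emph{the vectors $(q_s)_{s\le p_{t+1}}$ are determined by the first $p_t$ moves}.

Let $\Pi_s$ project on the orthogonal complement of $q_1,\dots,q_s$. Define
\[
\mu_s=Uv_s,\quad\Gamma_s=\Big(I-\sum_{j\le s}\mu_j\mu_j^\sT\Big)^{-1},\quad\theta_s=1-\mu_s^\sT\Gamma_{s-1}\mu_s,\quad a_s=\Gamma_{s-1}\mu_s/\sqrt{\theta_s}.
\]
By the Sherman--Morrison formula, these are functions of $\ba=(a_1,\dots,a_N)$:
\begin{equation}\label{eq:param}
S_s:=\sum_{j\le s}a_ja_j^\sT,\quad\Gamma_s=I+S_s,\quad\theta_s=\frac1{1+a_s^\sT\Gamma_{s-1}^{-1}a_s},\quad\mu_s=\sqrt{\theta_s}\,\Gamma_{s-1}^{-1}a_s.
\end{equation}
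Finally, let
\begin{equation}\label{eq:E}
E_s=\Big(Z-\sum_{j\le s}h_j\mu_j^\sT\Big)\Gamma_s\in\R^{n\times r}.
\end{equation}

\begin{lemma}\label{lem:exact}
The process can be generated from the following variables, which are independent of each other and of $(Z,\by)$ and the seed: $\xi_s\sim\normal(0,I_n)$; $\chi_s\sim\chi(d-r-s+1)$; and $\zeta_s$, the first $r$ coordinates of a uniform unit vector in $\R^{d-s+1}$. We have
\begin{gather}
a_s=\frac{\Gamma_{s-1}^{1/2}\zeta_s}{\sqrt{1-\|\zeta_s\|^2}}\ \ \text{in a free move},\qquad a_s=\frac{E_{s-1}^\sT q_s}{\chi_s}\ \ \text{in a gradient move},\label{eq:a}\\
h_s=\frac{\chi_s}{\sqrt{\theta_s}}\,q_s+\Pi_s\big(E_{s-1}\mu_s+\sqrt{\theta_s}\,\xi_s\big).\label{eq:h}
\end{gather}
In a gradient move, $v_s$ is a uniform unit vector orthogonal to $v_1,\dots,v_{s-1}$, drawn with independent randomness.
\end{lemma}

\begin{proof}
Condition on $Z$, $\by$, the seed and $(v_j,h_j,\mu_j)_{j<s}$. By induction on $s$, the conditional law of $(U,X)$ is invariant under the rotations of $\R^d$ that fix $v_1,\dots,v_{s-1}$. In a free move this gives $\mu_s=\Gamma_{s-1}^{-1/2}\zeta_s$, which is the first formula in \eqref{eq:a}. In a gradient move, these rotations rotate $v_s$ and fix $(h_s,\mu_s)$. Hence $v_s$ is uniform and independent of $(h_s,\mu_s)$.

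Now condition on $U$ as well. Let $P$ project on the orthogonal complement of $v_1,\dots,v_{s-1}$. Let $P'$ project on the orthogonal complement of these vectors and the rows of $U$. For $\widetilde U=UP$ we have $\widetilde U\widetilde U^\sT=\Gamma_{s-1}^{-1}$ and $P=\widetilde U^\sT\Gamma_{s-1}\widetilde U+P'$. Therefore
\[
XP=E_{s-1}\widetilde U+XP',\qquad\|P'v_s\|^2=\theta_s.
\]
The conditioning fixes $X(I-P')$. Its only constraints on $XP'$ are $q_j^\sT XP'=0$ for $j<s$. By (F1), $XP'=\Pi_{s-1}GP'$ for a fresh standard Gaussian matrix $G$. Also $\<q_j,h_s\>=\<X^\sT q_j,v_s\>=0$ for $j<s$. This proves \eqref{eq:h} for a free move.

In a gradient move, let $\rho_s=\|PX^\sT q_s\|=\<q_s,h_s\>$. Then
\[
\rho_sv_s=\widetilde U^\sT E_{s-1}^\sT q_s+P'G^\sT q_s.
\]
Put $\chi_s=\|P'G^\sT q_s\|$. Applying $P'$ gives $\rho_s\sqrt{\theta_s}=\chi_s$. Applying $\Gamma_{s-1}U$ then gives the second formula in \eqref{eq:a}. Since $\Pi_sG$ is independent of $G^\sT q_s$, we also get \eqref{eq:h}. In both cases $\theta_s>0$ almost surely, so $\Gamma_s$ is well defined. The unused part $(I-\Pi_s)\xi_s$ is drawn independently.
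\end{proof}

Let $\omega$ consist of the seed and the randomness used for the $v_s$. All choices of the algorithm are functions of $\by$, $\omega$ and the transcript $\bh=(h_1,\dots,h_N)$.

\subsection{The process with frozen overlaps}

For a deterministic $\ba$, let $\P_\ba$ be the law of the process generated by \eqref{eq:param}, \eqref{eq:E} and \eqref{eq:h}, \emph{without} imposing \eqref{eq:a}. The algorithm and the laws of $(Z,\by)$, $\omega$, $\xi_s$ and $\chi_s$ are unchanged. Fix $t<T$, and write
\[
p=p_t,\qquad p'=p_{t+1},\qquad Y=Z-\sum_{j\le p}\xi_ja_j^\sT.
\]

\begin{lemma}\label{lem:identity}
In both the real and the frozen process, for all $u\in\R^r$ and $s\le p'$,
\begin{equation}\label{eq:identity}
\<q_s,E_{s-1}u\>=\<q_s,Yu\>+\sum_{j\le p'}K_{sj}\<a_j,u\>.
\end{equation}
For $\Lambda\ge N$, the matrix $K$ satisfies $\|K\|\le C\sqrt\Lambda$ with probability at least $1-2e^{-\Lambda}$.
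\end{lemma}

\begin{proof}
Apply $\Pi_s$ to $E_s\Gamma_s^{-1}=E_{s-1}\Gamma_{s-1}^{-1}-h_s\mu_s^\sT$. Use \eqref{eq:h}, $\Gamma_s^{-1}=\Gamma_{s-1}^{-1}-\mu_s\mu_s^\sT$ and $\sqrt{\theta_s}\,\Gamma_s\mu_s=a_s$. This gives $\Pi_sE_s=\Pi_s(E_{s-1}-\xi_sa_s^\sT)$, and so $\Pi_sE_s=\Pi_s(Z-\sum_{j\le s}\xi_ja_j^\sT)$.

Since $q_s=\Pi_{s-1}q_s$, we obtain \eqref{eq:identity} with $K_{sj}=\<q_s,\xi_j\>$ for $s\le j\le p$, $K_{sj}=-\<q_s,\xi_j\>$ for $p<j<s$, and $K_{sj}=0$ otherwise. The nonzero vectors $q_s$ in column $j$ are orthonormal and are determined before $\xi_j$ is drawn. So $K$ has independent standard Gaussian entries on a deterministic pattern, and (F2) applies.
\end{proof}

\begin{lemma}\label{lem:frozen}
Fix $\ba$, $u$ and $\Lambda\ge N$. With $\P_\ba$-probability at least $1-Ce^{-\Lambda}$,
\begin{equation}\label{eq:frozen}
\Big(\sum_{s\le p'}\<q_s,E_{s-1}u\>^2\Big)^{1/2}\le\sqrt n\,\|u\|_{F(S_p)}+C\sqrt{\Lambda\log d}\ \|u\|_{\Gamma_{p'}}.
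\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:identity}, it suffices to bound the projection of $w=Yu$ on $\mathcal R=\spn(q_s)_{s\le p'}$. By \eqref{eq:param} and \eqref{eq:h},
\[
\Pi_sh_s=\sqrt{\theta_s}\,\Pi_s\Big(Za_s+\xi_s-\sum_{j<s}\<\mu_j,a_s\>h_j\Big).
\]
So the first $p$ moves, and hence $\mathcal R$, are measurable with respect to the $\sigma$-field $\mathcal O$ generated by $\omega$, $(\chi_s)$, $\by$ and $(Za_j+\xi_j)_{j\le p}$.

Normalize $\|u\|_{\Gamma_p}=1$. The $w_i$ are then independent standard Gaussians, and they remain independent given $\mathcal O$. Their conditional means are i.i.d., with second moment $\|u\|_{F(S_p)}^2$. Put $b=4\sqrt{\log n}$, and define $w_i'=w_i\mathbf 1\{|w_i|\le b\}$, $w''=w-w'$ and $\bar w=\E[w'\mid\mathcal O]$. Each of the following three bounds fails with probability at most $2e^{-\Lambda}$.
\begin{itemize}
\item We have $\E e^{(w_i'')^2/4}\le1+1/n$. Hence $\E(w_i'')^2\le4/n$, and Markov's inequality gives $\|w''\|\le C\sqrt\Lambda$.
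\item The $\bar w_i$ are i.i.d., bounded by $b$, and satisfy $(\E\bar w_i^2)^{1/2}\le\|u\|_{F(S_p)}+2/\sqrt n$. Bernstein's inequality for $\sum_i\bar w_i^2$ gives $\|\bar w\|\le\sqrt n\,\|u\|_{F(S_p)}+Cb\sqrt\Lambda$.
\item Given $\mathcal O$, the entries of $w'-\bar w$ are independent, centered and bounded by $2b$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $\mathcal R$, which has at most $5^N$ points. The projection of $w'-\bar w$ on $\mathcal R$ has norm at most $Cb\sqrt\Lambda$.
\end{itemize}
Adding the three bounds proves the lemma.
\end{proof}

\subsection{Change of measure}

In the real process, let $\cG$ be the event that, for all $s$ and $t$,
\[
\|Z\|,\|h_s\|,\|\xi_s\|\le C\sqrt n,\qquad\|\zeta_s\|^2\le\frac{C\log d}d,\qquad|\chi_s-\sqrt d|,\ \|K\|\le C\sqrt{N\log d}.
\]
Since $\|h_s\|\le\|X\|$, standard concentration gives $\P(\cG)\ge1-d^{-D}/2$. On $\cG$, the first formula in \eqref{eq:a} yields, for all $t$ and $u$,
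\begin{equation}\label{eq:free}
\sum_{s\le p_t,\ s\text{ free}}\<a_s,u\>^2\le\frac{CN\log d}d\,\|u\|_{\Gamma_{p_t}}^2.
\end{equation}

\begin{lemma}\label{lem:change}
There is a deterministic set $\cN\subset\R^{rN}$ of size at most $e^{CNT\log d}$ with the following properties. Let $[\ba]$ be the point of $\cN$ nearest to the true $\ba$. On $\cG$, replacing $\ba$ by $[\ba]$ in \eqref{eq:param} and \eqref{eq:E} changes each $S_s$ and $E_s$ by at most $1/d$ in norm. For any events $(\mathcal B_{\ba'})_{\ba'\in\cN}$ determined by $(Z,\by,\omega,\bh)$,
\[
\P(\cG\cap\mathcal B_{[\ba]})\le d^{CT}\sum_{\ba'\in\cN}\P_{\ba'}(\mathcal B_{\ba'}).
\]
\end{lemma}

\begin{proof}
\emph{Size of $\ba$.} On $\cG$ we have $\|Y\|\le d^C\|\Gamma_p\|^{1/2}$. Equations \eqref{eq:a}, \eqref{eq:identity} and \eqref{eq:free} give
\[
\|\Gamma_{p'}\|^{1/2}\le d^C\|\Gamma_p\|^{1/2}+C\sqrt{N\log d/d}\ \|\Gamma_{p'}\|^{1/2}.
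\]
The last term is absorbed on the left, and $\|\Gamma_{p_0}\|\le2$ by \eqref{eq:free}. Iterating over $t$, we get $\|\ba\|\le d^{CT}$ and $\det\Gamma_N\le d^{CT}$.

\emph{Densities.} Condition on $Z,\by,\omega$ and $(\zeta_s)$. As reference measure for $h_s$ given $h_1,\dots,h_{s-1}$, take Lebesgue measure on the range of $\Pi_{s-1}$; it does not depend on $\ba$. Let $f_s$ be the density of $\chi_s$, and put $\rho_s=\<q_s,h_s\>$. Under $\P_{\ba'}$, the transcript has density
\[
\pi_{\ba'}(\bh)=\prod_{s\text{ gradient}}\sqrt{\theta_s}\,f_s(\rho_s\sqrt{\theta_s})\ \prod_{s\le N}(2\pi\theta_s)^{-\operatorname{rank}(\Pi_s)/2}\exp\Big(-\frac{\|\Pi_s(h_s-E_{s-1}\mu_s)\|^2}{2\theta_s}\Big),
\]
where $\theta_s,\mu_s,E_s$ are computed from $\ba'$.

In a gradient move of the real process, \eqref{eq:param}--\eqref{eq:h} give
\[
\rho_s^2=\chi_s^2+\|E_{s-1}^\sT q_s\|_{\Gamma_{s-1}^{-1}}^2,
\]
and the last term is known before the move. So $\rho_s$ determines $\chi_s$ and $a_s$, and the true $\ba$ is a function $\ba(\bh)$ of the transcript. Since $d\chi_s/d\rho_s=\rho_s/\chi_s=\theta_s^{-1/2}$, the conditional density of $\rho_s$ is $\theta_s^{-1/2}f_s(\rho_s\sqrt{\theta_s})$. The Gaussian factors have the same form as above. Using $\theta_s^{-1}=\det\Gamma_s/\det\Gamma_{s-1}\ge1$, the real density is
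\begin{equation}\label{eq:density}
\pi_{\ba(\bh)}(\bh)\prod_{s\text{ gradient}}\theta_s^{-1}\ \le\ \det(\Gamma_N)\,\pi_{\ba(\bh)}(\bh).
\end{equation}

\emph{Rounding.} Fix $Z,\bh$ with $\|Z\|,\|h_s\|\le C\sqrt n$. In \eqref{eq:param} we have $\|\Gamma_s^{-1}\|\le1$ and $1\le\theta_s^{-1}\le1+\|\ba'\|^2$. The explicit formulas therefore show that $S_s$, $E_s$ and $\log\pi_{\ba'}(\bh)$ are $d^{C'T}$-Lipschitz in $\ba'$ on the ball of radius $d^{CT}$. Let $\cN$ be a net of this ball with mesh $d^{-C'T-1}$. It has the claimed size and accuracy. For every transcript compatible with $\cG$, the right side of \eqref{eq:density} is at most $2d^{CT}\pi_{[\ba]}(\bh)$. Integrate over $\mathcal B_{\ba'}\cap\{[\ba]=\ba'\}$ and sum over $\ba'$.
\end{proof}

\subsection{Completing the proof}

Take a net of mesh $d^{-CT}$ of the unit sphere of $\R^r$. Let $\mathcal B_{\ba'}$ be the event that \eqref{eq:frozen}, computed from $\ba'$, fails for some $t<T$ and some $u$ in this net. Choose $\Lambda=CNT\log d$ with a sufficiently large constant. Lemmas~\ref{lem:frozen} and~\ref{lem:change} show that, with probability at least $1-d^{-D}$, the event $\cG$ holds and $\mathcal B_{[\ba]}$ does not.

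On this event, we return from $[\ba]$ to $\ba$ using Lemma~\ref{lem:change} and the monotonicity in \eqref{eq:mono}. We pass from the net to all $u$ using that every matrix involved has norm at most $d^{CT}$. By \eqref{eq:a}, the result is
\[
\Big(\sum_{s\le p',\ s\text{ gradient}}\chi_s^2\<a_s,u\>^2\Big)^{1/2}\le\sqrt n\,\|u\|_{F(S_p+I/d)}+C\sqrt{\Lambda\log d}\ \|u\|_{\Gamma_{p'}}.
\]
Let $\nu^2=CmT^2\log^2d/d$. Use the bound on $\chi_s$ in $\cG$ and add the free moves by \eqref{eq:free}:
\[
\|u\|_{S_{p'}}\le(1+\nu)\sqrt\alpha\,\|u\|_{F(S_p+I/d)}+\nu\|u\|+\nu\|u\|_{S_{p'}}.
\]
For large $C_0$, the hypothesis $\varepsilon\le\delta$ gives $\nu\le\delta/20$. Move the last term to the left and square, using $(x+x')^2\le(1+\delta/2)x^2+(1+2/\delta)x'^2$. We obtain
\[
S_{p_{t+1}}+I/d\preceq(1+\delta)\alpha F(S_{p_t}+I/d)+\varepsilon I.
\]
Also $S_{p_0}+I/d\preceq\varepsilon I$ by \eqref{eq:free}. By induction and \eqref{eq:mono}, $S_{p_t}+I/d\preceq\bar S_t$ for all $t\le T$. Hence $Q(W_t)\preceq I-\Gamma_{p_t}^{-1}\preceq I-(I+\bar S_t)^{-1}$. \qed

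\section{Proof of Theorem \ref{thm:law} and the corollaries}

For each $t$, there are an orthonormal basis $(b_i)$ and numbers $e_i\in[0,1]$ with $\cV_t(c)=\spn\{b_i:e_i\le c\}$. We call this an \emph{adapted basis}. Its existence follows by induction. By multilinearity, it suffices to use the pairs $(b_i,e_i)$ as the $(v_l,c_l)$ in Definition~\ref{def:exp}. Each generator then enters at a value $(\sum_le_{i_l}-\gamma)_+$, and these values form a locally finite set.

The spaces $\cV_t(c)$ increase with $\gamma$. Also $\gamma_T<\infty$. Indeed, if $u\neq0$ were orthogonal to all contractions, every function $\E[\tau(y)\mid z]$ would be constant along $u$, contradicting Assumption~\ref{as:min}.

\subsection{Proof of the upper bound}

Choose $\gamma'\in(\gamma_T,\gamma)$, and form the spaces $\cV_t(c)$ with $\gamma'$. Finitely many tensors generate all of them for $t\le T$. The indicators $\mathbf 1\{y\le\vartheta_l\}$ span a dense subspace of $L^2(y)$, and each $\cA_k$ is finite-dimensional. So for large $K$, each of these tensors has order at most $K$ and comes from a function $\tau$ in the span of the first $K$ indicators.

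Let $\cW_t$ be the row space of $W_t$. In step $t$, the old neurons have zero gradient, and $w_{l,\beta}$ becomes the batch average of $\mathbf 1\{y\le\vartheta_l\}(W_tx)^\beta x$. We claim that for each $v\in\cV_t(c)$ there is $w\in\cW_t$, depending only on $U$, $W_0$ and the batches before $t$, such that
\[
Uw=v,\qquad\|w-U^\sT v\|=O_\P(d^{c/2}),\qquad\text{and}\quad\|w-U^\sT v\|=o_\P(1)\ \text{ if }c=0.
\]
The case $t=T$, $c=0$ proves part (a). For $t=0$, take $w=Rv$, where $R=W_0^\sT(UW_0^\sT)^{-1}$ has norm $O_\P(\sqrt d)$.

The claim is linear in $v$. For the induction step it therefore suffices to treat a generator $v=A[v_1,\dots,v_j]$, with $A=\E[\tau(y)\He_{j+1}(z)]$ and $\sum_lc_l\le c+\gamma'$. Let $w_l\in\cW_t$ correspond to $v_l$, so that $\|w_l\|=O_\P(d^{c_l/2})$. The function $P(x)=\<\He_j(x),w_1\otimes\dots\otimes w_j\>$ is a polynomial of degree at most $j$ in $W_tx$. Hence the batch average of $\tau(y)P(x)x$ lies in $\cW_{t+1}$.

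The Hermite recurrence gives $P(x)x=\He_{j+1}(x)[w_1,\dots,w_j]+\nabla P(x)$, and $\nabla P(x)\in\cW_t$. So the mean of the batch average is $U^\sT v$ plus an element of $\cW_t$. Let $\Delta$ be the deviation from this mean. The batch is fresh, so conditionally on the past, $\E\<\Delta,e\>^2\le Cn^{-1}\prod_l\|w_l\|^2$ for every unit vector $e$. Therefore
\[
\|\Delta\|+\sqrt d\,\|U\Delta\|=O_\P\big(d^{(c+\gamma'-\gamma)/2}\big)=o_\P(d^{c/2}).
\]
The vector $w=U^\sT v+\Delta-RU\Delta$ lies in $\cW_{t+1}$ and has the required properties. \qed

\subsection{Proof of the lower bound}

\begin{lemma}\label{lem:series}
Use an orthonormal basis in which $S=\diag(s_1,\dots,s_r)$. Let $u$ be a unit vector supported on a set $J$ of coordinates, and let $\bar s=\max_{i\in J}s_i$. For a multi-index $\beta$ on $J$, put
\[
c_\beta=\sum_{i\in J}u_i\sqrt{\beta_i+1}\ \E[\h_{\beta+1_i}(z_J)\mid y,z_{J^c}],
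\]
where $1_i$ is the $i$-th unit multi-index. Then $\E c_\beta^2\le|\beta|+1$. For each fixed $p$, as $\bar s\to0$, uniformly in the basis, in $u$ and in the other $s_i$,
\[
u^\sT F(S)u\le(1+o(1))\sum_\beta s^\beta\,\E c_\beta^2+O(\bar s^{\,p}).
\]
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. For $i\in J$, put $\varrho_i=\sqrt{s_i/(1+s_i)}$ and $w_i=(\sqrt{s_i}z_i+\xi_i)/\sqrt{1+s_i}$. Then
\[
Y_i:=z_i-\sqrt{s_i}\,\xi_i=\frac{z_i-\varrho_iw_i}{1-\varrho_i^2}.
\]
Let $\bar y=(y,z_{J^c})$. Revealing $z_{J^c}$ can only increase the second moment in \eqref{eq:F}, so $u^\sT F(S)u\le\E\big(\E[\<u,Y\>\mid\bar y,w]\big)^2$.

The density of $w$ given $z_J$, relative to the standard Gaussian, is the Mehler kernel $M=\sum_\beta\varrho^\beta\h_\beta(z_J)\h_\beta(w)$. Differentiating its closed form gives $Y_iM=(z_i-\partial_{z_i})M$. By (F3) and Bayes' rule, $\E[\<u,Y\>\mid\bar y,w]=H/L$, where
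\[
L=\int M\,d\P(z_J\mid\bar y),\qquad H=\sum_\beta\varrho^\beta c_\beta\,\h_\beta(w).
\]
Here $L$ is the density of $(\bar y,w)$ relative to the product of its marginals. For fixed $\eta\in(0,1)$, the event $\{L\ge1-\eta\}$ thus contributes at most $(1-\eta)^{-1}\sum_\beta s^\beta\E c_\beta^2$.

The complement contributes at most $C\,\P(L<1-\eta)^{1/2}$, by Cauchy--Schwarz. We have $M=1+o(1)$ uniformly on $\|z_J\|,\|w\|\le\log(1/\bar s)$. So for small $\bar s$, the event $L<1-\eta$ forces either $\|w\|>\log(1/\bar s)$ or $\P(\|z_J\|>\log(1/\bar s)\mid\bar y)>\eta/2$. By Gaussian tails and Markov's inequality, both have probability smaller than any power of $\bar s$.
\end{proof}

Apply Theorem~\ref{thm:speed} with $\delta=1$, so that $\varepsilon=d^{-1+o(1)}$. For a unit vector $u$, let $e_t^*(u)=\min\{c:u\not\perp\cV_t(c)\}\in[0,1]$. We claim that
\begin{equation}\label{eq:trop}
u^\sT\bar S_tu\le d^{-e_t^*(u)+o(1)}\qquad\text{whenever }e_t^*(u)>0.
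\end{equation}
If $\gamma<\gamma_T$, any unit $u\perp\cV_T(0)$ has $e_T^*(u)>0$, so \eqref{eq:trop} proves part (b).

The claim is clear for $t=0$. Assume it for $t$. Take a basis adapted to $\cV_t$, and let $J=\{i:e_i>0\}$. Then $\bar S_t\preceq S:=r\diag(b_i^\sT\bar S_tb_i)$, and $s_i\le d^{-e_i+o(1)}$ for $i\in J$. Suppose $c=e_{t+1}^*(u)>0$. Then $u\perp\cV_t(0)$, so $u$ is supported on $J$.

We show that $c_\beta=0$ whenever $\<\beta,e\><c+\gamma$. Let $\tau$ be bounded and let $\beta'$ be a multi-index on $J^c$. Then $\E[c_\beta\,\tau(y)\h_{\beta'}(z_{J^c})]$ is a multiple of $\<u,v\>$, where $v$ is the contraction of $\E[\tau(y)\He_{|\beta|+|\beta'|+1}(z)]$ with the basis vectors listed by $\beta$ and $\beta'$. This $v$ lies in $\cV_{t+1}\big((\<\beta,e\>-\gamma)_+\big)$. The argument of $\cV_{t+1}$ is less than $c$, so $\<u,v\>=0$. The products $\tau(y)\h_{\beta'}(z_{J^c})$ span a dense subspace of $L^2(y,z_{J^c})$, and hence $c_\beta=0$.

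Lemma~\ref{lem:series} with a large $p$ now gives $u^\sT F(S)u\le d^{-c-\gamma+o(1)}$. By \eqref{eq:mono},
\[
u^\sT\bar S_{t+1}u\le2d^\gamma\cdot d^{-c-\gamma+o(1)}+\varepsilon\le d^{-c+o(1)}.
\]
This proves \eqref{eq:trop}. \qed

\subsection{Proof of Corollary \ref{cor:leap}}

By the density argument just used, $k(\cV)$ is the least $k\ge1$ such that some tensor in $\bigcup_j\cA_j$ is nonzero on a tuple with $k$ arguments in $\cV^\perp$ and the others in $\cV$. For $k\ge2$, consider the sequence $c_0=1$, $c_{t+1}=\min\{c_t,((k-1)c_t-\gamma)_+\}$. It satisfies $c_T=0$ exactly when $\gamma\ge\gamma_T^{(k)}$.

For the lower bound, choose $\cV$ with $k(\cV)=k=k^*\ge2$. A contraction can leave $\cV$ only if at least $k-1$ of its arguments lie outside $\cV$. By induction, $\cV_t(c)\subseteq\cV$ for all $c<c_t$. Hence $\gamma_T\ge\gamma_T^{(k^*)}$.

For the upper bound, suppose $\cV=\cV_t(0)$ is proper, and let $k=k(\cV)\le k^*$. Contracting a suitable tensor with vectors of $\cV$ and restricting it to $\cV^\perp$ gives a nonzero symmetric $k$-tensor. Let $\cN\subseteq\cV^\perp$ be the span of its $(k-1)$-fold contractions. By symmetry, the tensor lies in $\cN^{\otimes k}$, so its contractions with vectors of $\cN$ already span $\cN$. For $t'\ge t$, the inclusion $\cN\subseteq\cV_{t'}(c)$ therefore implies $\cN\subseteq\cV_{t'+1}\big(((k-1)c-\gamma)_+\big)$. So if $\gamma\ge\gamma_{T'}^{(k^*)}$, the dimension of $\cV_t(0)$ grows at least once every $T'$ steps until it equals $r$. Take $T'=\lfloor T/r\rfloor$.

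Finally, a nonsingular matrix in $\cA_2$ gives $\cV_t((1-t\gamma)_+)=\R^r$, so $\gamma_T\le1/T$. If $k^*\ge2$, then also $\gamma_T\ge\gamma_T^{(k^*)}\ge1/T$. \qed

\subsection{Proof of Corollary \ref{cor:log}}

Apply Lemma~\ref{lem:series} with $J=\{1,\dots,r\}$. Here $c_0=0$ and $c_{1_i}=(G(y)u)_i$. Thus, as $S\to0$,
\[
F(S)\preceq(1+o(1))\,\E[G(y)SG(y)]+O(\|S\|^2)I,\qquad\text{so}\qquad\|F(S)\|_F\le(\alpha_c^{-1}+o(1))\|S\|_F.
\]
Let $\lambda=(\alpha/\alpha_c)^{1+c}$, and apply Theorem~\ref{thm:speed} with a small constant $\delta$. Since $T=O(\log d)$, we have $\varepsilon=O(m\log^4d/d)$. While $\|\bar S_t\|_F$ is below a small constant, $\|\bar S_{t+1}\|_F\le\lambda\|\bar S_t\|_F+\sqrt r\,\varepsilon$. By induction, for all $t\le T$,
\[
\|\bar S_t\|_F\le C\lambda^t\varepsilon\le C(d/m)^{-c^2}\log^4d=o(1).\tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:deep}: The wide three-layer network}

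\paragraph{Reduction to scalar dynamics.}
Let $\widehat\Sigma$ be the average of $\partial_t\ell(0,y_i)x_ix_i^\sT$ over the first half of the data, and put $H=\widehat\Sigma/2$. By (F2), with probability $1-O(1/d)$ we have $\|x_i\|\le2\sqrt d$ for all $i$ and $\|\widehat\Sigma-U^\sT\Sigma_\ell U\|\le C\sqrt{d/n}$. For $n/d$ large, $H$ thus has $r$ signal eigenvalues in $[1/(4\kappa),1]$. Its other eigenvalues have absolute value at most $C\sqrt{d/n}$.

Write $\bar W=W/s$ and $\bar V=V/s$. Every first-stage gradient is evaluated at a scale $s\le d^{-2}$. While $\|\bar W\|,\|\bar V\|\le C$, Taylor expansion gives
\[
|f(x_i)|+\|\sigma'(VWx_i)-VWx_i\|\le C\|VWx_i\|^2.
\]
So the gradient of $\widehat L$ with respect to the product $VW$ is $VW\widehat\Sigma+O(d^{3/2}s^4)$. Up to an error $O(d^{-5/2})$ in operator norm, the matrices $\nabla_W\widehat L/(2s^3)$ and $\nabla_V\widehat L/(2s^3)$ equal
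\[
G_W=\bar V^\sT\bar V\bar WH,\qquad G_V=\bar V\bar WH\bar W^\sT.
\]
Dropping this error defines the \emph{ideal} dynamics. In them, \textsc{Balance} is $\bar W\leftarrow(3\bar W-G_W)/2$ and \textsc{Denoise} is $\bar W\leftarrow-G_W$, and likewise for $\bar V$.

By induction, the ideal iterates are $\bar W=O_1\phi(H)$ and $\bar V=O_2O_1\phi(H)O_1^\sT$ for a polynomial $\phi$, which initially equals $1$. At an eigenvalue $\lambda$ of $H$, put $\psi=\lambda\phi(\lambda)^2$. The two steps multiply $\phi(\lambda)$ by $(3-\psi)/2$ and by $-\psi$, respectively. This gives \eqref{eq:maps}.

\paragraph{Signal eigenvalues.}
Both maps preserve $[0,1]$. On this interval,
\[
1-\psi(3-\psi)^2/4=(1-\psi)^2(4-\psi)/4\le(1-\psi)^2.
\]
After the first $J_0$ steps, $1-\psi\le\exp(-2^{J_0}/(4\kappa))\le1/9$. A \textsc{Denoise}--\textsc{Balance} pair replaces $1-\psi$ by at most $9(1-\psi)^2$, so this bound persists. After the last step, $\psi\in[2/3,1]$. Hence $\phi^2\le4\kappa$ throughout, and $\phi^2\in[2/3,4\kappa]$ at the end.

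\paragraph{Noise eigenvalues.}
For $|\psi|\le1$, \textsc{Balance} multiplies $\phi^2$ and $|\psi|$ by at most $4$. After $J_0$ steps, $\phi^2\le4^{J_0}$ and $|\psi|\le\nu:=C4^{J_0}\sqrt{d/n}\le1/4$. Each pair multiplies both quantities by at most $4\psi^2\le1$, so it replaces $2|\psi|$ by at most $(2|\psi|)^3$. After the last step,
\[
\phi^2\le4^{J_0}(4\nu^2)^{3^J}\le1/d,
\]
because $n\ge Cd^{1+3^{-J}}$ with $C$ large.

\paragraph{The learned features.}
The ideal iterates stay bounded, and both ideal updates are $C$-Lipschitz in operator norm on bounded sets. By induction, the true normalized iterates stay within $C^{J_0+2J+2}d^{-5/2}=o(d^{-1/2})$ of the ideal ones. The final scale is $s=d^{1/4}$, so in operator norm
\[
VW=\sqrt d\,O\widehat U^\sT\Lambda\widehat U+o(1).
\]
Here $O=O_2O_1$, the rows of $\widehat U$ are the signal eigenvectors, and $\Lambda$ is diagonal with entries in $[2/3,4\kappa]$. By the Davis--Kahan theorem, $\|\widehat U-RU\|\le C\sqrt{d/n}$ for an orthogonal $R$.

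The matrix $O$ is Haar and independent of the data. So we may write $\sqrt d\,O\widehat U^\sT=\Xi(\Xi^\sT\Xi/d)^{-1/2}$, where the rows $\xi_j$ of $\Xi$ are i.i.d.\ $\normal(0,I_r)$ and independent of the data. With probability $1-O(1/d)$, the rows $w_j$ of $VW$ therefore satisfy
\begin{equation}\label{eq:rows}
\|w_j-U^\sT R^\sT\Lambda\xi_j\|\le\big(C\sqrt{d/n}+o(1)\big)(1+\|\xi_j\|).
\end{equation}

\paragraph{The second stage.}
By Assumption~\ref{as:act}, fix a finite network $\sum_ic_i\sigma(\<\theta_i,z\>+b_i^*)$ within $\sqrt\delta/4$ of $g$ in $L^2$. Fix a small $\eta>0$, and let $I_i$ be the set of $j$ with $\|w_j-U^\sT\theta_i\|+|b_j-b_i^*|\le\eta$.

Given the data, the pairs $(R^\sT\Lambda\xi_j,b_j)$ are i.i.d.\ Gaussian with covariance bounded above and below. If $n/d$ is large, then \eqref{eq:rows} and Chernoff's bound give $|I_i|\ge cd$ for all $i$, with probability $1-O(1/d)$. Let $a^*=\sum_ic_i\mathbf 1_{I_i}/|I_i|$, so that $\|a^*\|^2\le C/d$. Since $\sigma$ is continuous with polynomial growth, the network with weights $a^*$ has $\cE\le\delta/4$ once $\eta$ is small, uniformly in $d$.

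Put $\Phi(x)=d^{-1/2}\sigma(VWx+b)$. By \eqref{eq:rows} and Chebyshev's inequality, $\E_x\|\Phi\|^4\le C$ with probability $1-O(1/d)$. In the variable $\sqrt d\,a$, the population squared loss is then convex and $C$-smooth, and the comparator $\sqrt d\,a^*$ has bounded norm. With $\eta_2=c/d$, population gradient descent reaches $\cE\le\delta/4+C/T_2\le\delta/2$ for a constant $T_2$.

Empirical gradient descent depends on the second half of the data only through the averages of $\Phi\Phi^\sT$ and $y\Phi$. By Chebyshev's inequality, with probability $1-O(1/n)$ these lie within any prescribed constant of their means in Frobenius norm. Since $T_2$ is constant, the empirical and population iterates are as close as we wish. Hence $\cE(f)\le\delta$. \qed

\section{Proof of Theorem \ref{thm:poly}: Polynomial networks}

Each gradient has degree at most $q^2$ in the parameters and $X$. So, given $\by$ and the algorithm's randomness, the final predictor is a polynomial in $X$ of degree at most $k=q^{2T+1}\le\log d$, with values in $L^2(\normal(0,I_d))$. Let $f$ now denote this predictor minus $\E g$, and let $g_U=(g(U\,\cdot)-\E g)/\sqrt{\Var(g)}$.

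By Markov's inequality, with probability $1-O(1/n)$ we have $\E[e^{\|z\|^2/4}\mid y=y_i]\le n^2$ for all $i$. Condition on such a $\by$ and on the algorithm's randomness. Then $X=ZU+\Pi_UG$, where $\Pi_UG=G(I-U^\sT U)$, the matrix $G$ is standard Gaussian, and $Z,U,G$ are independent.

Let $H_l=\He_l/\sqrt{l!}$ on $\R^{nd}$, and write $f=\sum_{l\le k}\<f_l,H_l\>$ with symmetric $f_l$. Let $\|f\|_0^2=\sum_l\|f_l\|^2$ be its squared norm under the standard Gaussian. The letter $B$ denotes quantities bounded by $(\alpha\log d)^{Ck}\le d^{Cc'}$.

\paragraph{Step 1: Hermite coefficients of the data.}
Let $m_l(U)=\E[H_l(X)\mid U]$ and $\zeta_{i,j}=\E[\He_j(z)\mid y=y_i]/\sqrt{j!}$. For an independent copy $U'$ of $U$,
\[
\<m_l(U),m_l(U')\>=\sum_{l_1+\dots+l_n=l}\ \prod_i\big\<\zeta_{i,l_i},(UU'^\sT)^{\otimes l_i}\zeta_{i,l_i}\big\>.
\]
Since $\zeta_{i,1}=0$, at most $2^ln^{l/2}$ terms are nonzero. The identity $\He_j(z)=\E_\xi(z+\mathrm i\xi)^{\otimes j}$ and the choice of $\by$ give $\|\zeta_{i,j}\|^2\le(C\log d)^j$ for $j\le4k$. Also $\E\|UU'^\sT\|^{2l}\le(Cl/d)^l$. Hence, for $l\le4k$,
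\begin{equation}\label{eq:ml}
\E\<m_l(U),m_l(U')\>^2\le(\alpha\log d)^{Cl}.
\end{equation}

\paragraph{Step 2: Two upper bounds.}
Expand the polynomials $\|f\|^4$ and $f\otimes f$ in Hermite tensors. Apply Cauchy--Schwarz, \eqref{eq:ml}, hypercontractivity (F4) and the bound $|\<g_U,g_{U'}\>|\le\|UU'^\sT\|$. This gives
\begin{align*}
\E\|f\|^4&\le\big\|\,\|f\|^4\big\|_0\Big(\sum_{l\le4k}\E\<m_l(U),m_l(U')\>\Big)^{1/2}\le B\|f\|_0^4,\\
\E\<f,g_U\>^2&\le\|f\otimes f\|_0\Big(\sum_{l\le2k}\E\big[\<m_l(U),m_l(U')\>\<g_U,g_{U'}\>^2\big]\Big)^{1/2}\le Bd^{-1/2}\|f\|_0^2.
\end{align*}

\paragraph{Step 3: A lower bound.}
Let $\tilde f(G)=\E[f(X)\mid G]$, so that $\|\tilde f\|_0^2\le\E\|f\|^2$. Factoring the Hermite generating function along $X=ZU+\Pi_UG$ gives
\[
\tilde f_i=\sum_{l\ge0}\binom{i+l}l^{1/2}D_{i,l}f_{i+l},\qquad D_{i,l}=\E_U\big[\Pi_U^{\otimes i}\otimes m_l(U)^\sT\big].
\]
The operator $I-\Pi_U^{\otimes i}$ is bounded by a sum of $i$ commuting projections, each with mean $(r/d)I$. So $D_{i,0}\succeq(1-ir/d)I\succeq I/2$. For $l\ge1$,
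\[
\|D_{i,l}\|^2=\|D_{i,l}D_{i,l}^\sT\|\le\E|\<m_l(U),m_l(U')\>|.
\]
By \eqref{eq:ml}, $\|f_i\|\le2\|\tilde f_i\|+\sum_{l\ge1}L^l\|f_{i+l}\|$ with $L=(\alpha\log d)^C$. Downward induction gives $\|f_i\|\le2(2L)^{k-i}\|\tilde f\|_0$. Therefore $\|f\|_0^2\le B\,\E\|f\|^2$.

\paragraph{Step 4: Conclusion.}
If $f\equiv0$, the claim is immediate. Otherwise, Steps 2 and 3 with the Paley--Zygmund and Markov inequalities give
\[
\P\big(\|f\|^2\ge\tfrac12\E\|f\|^2\big)\ge1/B,\qquad\P\big(\<f,g_U\>^2\ge d^{-1/4}\E\|f\|^2\big)\le Bd^{-1/4}.
\]
Take $c'$ small. With conditional probability at least $2d^{-c}$, the squared cosine between $f$ and $g_U$ is then at most $2d^{-1/4}$. On this event, the test error is at least $(1-2d^{-1/4})\Var(g)$. Averaging over the conditioning completes the proof. \qed

\section{Technical background}\label{app:background}

\begin{enumerate}
\item[(F1)] \emph{Gaussian conditioning} \cite{BM11}. Suppose linear measurements of a standard Gaussian vector are chosen sequentially, each as a function of earlier outcomes and independent randomness. Given all outcomes, the component orthogonal to the measured directions is standard Gaussian on that orthogonal complement.
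\item[(F2)] \emph{Operator norms} \cite{Ver18}. An $N_1\times N_2$ matrix whose entries are independent and either $\normal(0,1)$ or zero has norm at most $C(\sqrt{N_1}+\sqrt{N_2}+\sqrt\Lambda)$ with probability $1-2e^{-\Lambda}$. For bounded $\tau$ and $n\ge d$, the average of $\tau(y_i)x_ix_i^\sT$ is within $C\|\tau\|_\infty\sqrt{d/n}$ of its mean with probability $1-2e^{-d}$. The latter follows from Bernstein's inequality on a net, as in \cite{ZWFL25}.
\item[(F3)] \emph{Hermite identities} \cite{Jan97}. We have $(z_i-\partial_i)\h_\beta=\sqrt{\beta_i+1}\,\h_{\beta+1_i}$ and $e^{\<\theta,z\>-\|\theta\|^2/2}=\sum_k\<\He_k(z),\theta^{\otimes k}\>/k!$. Two standard Gaussians with correlation $\varrho\in[0,1)$ have joint density $\sum_k\varrho^k\h_k(z)\h_k(w)$ relative to the product law.
\item[(F4)] \emph{Hypercontractivity} \cite{Jan97}. A polynomial $f$ of degree $k$ in standard Gaussians satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, the same holds for Hilbert-valued polynomials.
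\end{enumerate}

\end{document}
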